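# Near-Optimal Max–Min Utility Fairness With Discrete Power Levels From Polylogarithmically Many Channel Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many samples of an unknown fading channel are needed to solve a wireless max–min utility problem with monotonic constraints. There are $L$ users with $B$ power levels each. Samples are i.i.d., utilities lie in $[0,1]$, and in every channel state no user gains when another raises its power. Fading may be arbitrarily correlated across links, and no convexity, continuity or scalability is assumed. We show that sample average approximation can require a number of samples linear in $L$. We then give a bisection algorithm that, for known constraints, finds an $\epsilon$-optimal feasible power vector with probability $1-\delta$ from $O(\epsilon^{-2}\log^3(LB)\log(LB/\delta))$ samples. Bounded stochastic constraints are also handled, against a slightly tightened benchmark. In the worst case, every method needs order $\epsilon^{-2}\log(LB)$ samples, and order $\epsilon^{-2}L$ if users control two subcarriers. For known constraints and independent receivers, we show that sample average approximation is order-optimal, with a sharp threshold given by a Chernoff information when $B=L^{o(1)}$. For outage constraints with independent receivers and continuous powers, we also find the exact law of the least sampled solution.**

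***Index Terms*— Max–min utility fairness, power control, sample complexity, chance constraints, monotone fixed points.**

## I. Introduction

Transmit powers are often chosen on a slower time scale than the fading. A user's utility is then an expectation, such as a success probability or an average rate. Interference constraints may be probabilities as well. The fading distribution behind these quantities is rarely known, so the powers have to be computed from measured channel states.

Zheng, Hong, Tan, Hsieh and Lee [1] identified a broad class of nonconvex max–min problems, with competitive utilities and general monotonic constraints, that can be treated by nonlinear Perron–Frobenius theory. Their framework is related to the standard interference functions of Yates [2]. They handle outage utilities through the Rayleigh formula of [3], and stochastic constraints through sample averages. Fixed-point methods have since been extended to ergodic rates [4]. These results leave a basic question of scalability open. Must the number of channel samples grow in proportion to the number of users $L$?

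The general theory suggests that it must. With $B$ levels per user, uniform convergence gives $O(\epsilon^{-2}L\log B)$ samples for accuracy $\epsilon$ [5], [6]. The scenario bounds for convex programs are linear in the dimension [7], or in the support rank of each constraint [8], which can be $L$ when receivers hear all transmitters. Validation along a solution path [9] weakens the dependence on dimension, but guarantees optimality only along that path. Adaptive data analysis [10] answers $k$ adaptive queries from roughly $\sqrt{k}/\epsilon^2$ samples, which for the usual power control iteration is still polynomial in $LB$.

Recent stochastic fixed-point methods [11], [12] apply in the maximum norm, with only logarithmic dependence on the dimension in [11]. They require a nonexpansive map, and their bounds are polynomial in the ratio of range to resolution. Distributed learning under negative externalities is studied in [13]. We know of no earlier guarantee for the class of [1] that is polylogarithmic in both $L$ and $B$.

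In this work we prove such a guarantee. We take i.i.d. samples, finitely many power levels and utilities in $[0,1]$. Of the utility assumptions in [1] we keep only that interference never helps, which we require in each channel state. The results are as follows.

1. **Arbitrary correlation.** With known monotonic constraints and fixed confidence, $O(\epsilon^{-2}\log^4(LB))$ samples give an $\epsilon$-optimal feasible vector (Theorem 2). Solving the sampled problem directly can need $\Omega(L)$ samples, and lowering the target does not repair it (Proposition 1).
2. **Limits.** In the worst case, every method needs order $\epsilon^{-2}\log(LB)$ samples. With two subcarriers per user, every method needs order $\epsilon^{-2}L$ (Theorem 3).
3. **Independent receivers.** With known constraints, the direct method is order-optimal. When $B=L^{o(1)}$, it also attains the best leading constant (Theorem 4). With continuous powers and the directional monotonicity of [1], the least solution obeys an exact distributional identity (Theorem 5).

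The first result is the main one. Its idea is to use a sampled solution as a separator. That solution may serve some user very badly, but it lies entrywise between two true solutions with nearby targets. It therefore defines two smaller boxes of candidate powers, each containing a good vector. Keeping the narrower box gives a bisection in all $L$ coordinates at once.

Section II reviews the tools. Section III gives the algorithm and the lower bounds, Section IV presents three case studies, and Section V concludes. Proofs are collected in the Appendix.

*Notations:* Vector inequalities and minima are entrywise. We write $\mathcal P=\{1,\dots,B\}^L$ with $B\ge2$, and $\mathbf 1$ for the all-one vector. A box in $\mathcal P$ is $[\mathbf a,\mathbf b]=\{\mathbf p:\mathbf a\le\mathbf p\le\mathbf b\}$, and its width is $W(\mathbf a,\mathbf b)=\sum_i(b_i-a_i)$. The indicator function is $\mathbb 1\{\cdot\}$. The divergence between Bernoulli laws with means $x$ and $y$, in nats, is $d(x\|y)$.

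## II. Brief Review of Concentration and Least Solutions

We use the Chernoff–Hoeffding bound in the following form.

*Theorem 1 [14]:* Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. Then $\Pr(\bar X\ge x)\le e^{-nd(x\|\mu)}$ for $x\in[\mu,1]$, and $\Pr(\bar X\le x)\le e^{-nd(x\|\mu)}$ for $x\in[0,\mu]$.

Since $d(x\|\mu)\ge2(x-\mu)^2$ and $d(x\|\mu)\ge(\sqrt x-\sqrt\mu)^2$, it follows that

$$\Pr(|\bar X-\mu|>\eta)\le2e^{-2n\eta^2},\qquad \Pr\big(|\sqrt{\bar X}-\sqrt\mu|>\eta\big)\le2e^{-n\eta^2}.\tag{1}$$

*Definition 1:* A map $\mathbf v:\mathcal P\to\mathbb R^L$ is *competitive* if $v_i(\mathbf x)\ge v_i(\mathbf p)$ whenever $\mathbf x\le\mathbf p$ and $x_i=p_i$. Under $\mathbf v$, a vector $\mathbf p$ *meets* the target $\theta$ if $v_i(\mathbf p)\ge\theta$ for all $i$. A vector $\mathbf p\in[\mathbf a,\mathbf b]$ is *$\theta$-stable* in that box if $v_i(\mathbf p)\ge\theta$ for every $i$ with $p_i<b_i$.

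Stable vectors are found by the classical monotone iteration.

---

**Algorithm 1** Ascent to Target $\theta$ in the Box $[\mathbf a,\mathbf b]$

1) Set $\mathbf x\leftarrow\mathbf a$.
2) While some $i$ has $x_i<b_i$ and $v_i(\mathbf x)<\theta$, take the smallest such $i$ and set $x_i\leftarrow x_i+1$.
3) Return $P_{\mathbf v}(\theta;\mathbf a,\mathbf b)=\mathbf x$.

---

The *trace* of a run consists of the pairs $(i,\mathbf x)$ at which Step 2 raises user $i$ from $\mathbf x$, together with the $L$ pairs $(i,\mathbf z)$ for the output $\mathbf z$. A trace has at most $LB$ pairs.

*Lemma 1:* Let $\mathbf v$ and $\mathbf v'$ be competitive, let $\eta\ge0$, and let $\mathbf z=P_{\mathbf v}(\theta;\mathbf a,\mathbf b)$.

(a) If $v'_i(\mathbf x)\le v_i(\mathbf x)+\eta$ on the trace, then $\mathbf z\le\mathbf p$ for every $\mathbf p$ that is $(\theta+\eta)$-stable in $[\mathbf a,\mathbf b]$ under $\mathbf v'$.

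(b) Under $\mathbf v$, the vector $\mathbf z$ is the least $\theta$-stable vector of the box. It is nondecreasing in $\theta$.

(c) If $\mathbf w\in[\mathbf a,\mathbf b]$ meets $\theta$ under $\mathbf v$, then $\mathbf z\le\mathbf w$ and $\mathbf z$ also meets $\theta$.

Parts (b) and (c) are standard for interference functions [2] and for constraints closed under minima [15]. Part (a) records that the usual argument examines only $LB$ function values.

## III. Max–Min Utility Optimization From Channel Samples

### A. Problem Formulation

Let $p_i\in\{1,\dots,B\}$ index the power level of user $i$. Let $\xi$ be the random channel state of the whole network. Given functions $U_i(\mathbf p,\xi)$ and $G_k(\mathbf p,\xi)$, measurable in $\xi$, put $u_i(\mathbf p)=\mathbb E\,U_i(\mathbf p,\xi)$ and $g_k(\mathbf p)=\mathbb E\,G_k(\mathbf p,\xi)$. We consider

$$\begin{aligned}&\text{maximize}&&\min_{i=1,\dots,L}u_i(\mathbf p)\\&\text{subject to}&&\mathbf p\in\mathcal F,\qquad g_k(\mathbf p)\le\bar g_k,\quad k=1,\dots,K.\end{aligned}\tag{2}$$

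*Assumption 1 (Competitive Utilities):* For every $\xi$, the map $\mathbf U(\cdot,\xi)$ is competitive and takes values in $[0,1]^L$.

*Assumption 2 (Monotonic Constraints):* The known set $\mathcal F\subseteq\mathcal P$ is nonempty and downward closed. For every $\xi$, each $G_k(\cdot,\xi)$ is nondecreasing and takes values in $[0,1]$.

Nothing is assumed about how $U_i$ depends on $p_i$. Examples include:

- success indicators and normalized bounded rates;
- normalized energy efficiency, which is not monotone in a user's own power;
- rates under amplifier distortion whose leakage grows with power;
- any of these with a finite choice of receive filters, by listing each user's (power, filter) pairs in order of power.

The set $\mathcal F$ represents deterministic power and cost constraints. The $G_k$ represent, for example, stochastic interference temperature constraints.

A *rule* knows the functions and constraints in (2) but not the law of $\xi$. It receives $N$ i.i.d. samples of $\xi$ and returns a power vector. The components of one sample may be dependent in any way. We write $\hat{\mathbf u}$ and $\hat{\mathbf g}$ for sample averages.

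Let $\tau^*(s)$ be the optimal value of (2) with each $\bar g_k$ replaced by $\bar g_k-s$, and let $\tau^*=\tau^*(0)$. When $K=0$, we have $\tau^*(s)=\tau^*$ for all $s$. A vector is *$\epsilon$-optimal* if it meets $\tau^*-\epsilon$ under $\mathbf u$.

### B. Failure of Sample Average Approximation

Sample average approximation (SAA) solves (2) with sample averages in place of expectations.

*Proposition 1:* For every $L\ge3$ there is an instance satisfying Assumptions 1 and 2, with $B=L$, $K=0$ and $\tau^*\ge1/2$, that has the following property. For every sample of size $1\le N<L-1$, every SAA maximizer $\mathbf p$ satisfies

$$\min_iu_i(\mathbf p)\le\frac N{L-1}.$$

The same bound holds for the least vector that meets a target $\theta$ under $\hat{\mathbf u}$, for every $\theta>0$ that can be met.

Thus no argument based on uniform convergence can give a sublinear sample size. A similar gap between empirical optimization and learnability is known in stochastic convex optimization [16].

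### C. General Solution

A sampled solution can have poor utility and still occupy a useful position in the order on $\mathcal P$.

*Lemma 2:* Let $\mathbf u$ and $\hat{\mathbf u}$ be competitive, let $\eta>0$, and put

$$\mathbf z^-=P_{\mathbf u}(\tau-2\eta;\mathbf a,\mathbf b),\quad \mathbf y=P_{\hat{\mathbf u}}(\tau-\eta;\mathbf a,\mathbf b),\quad \mathbf z^+=P_{\mathbf u}(\tau;\mathbf a,\mathbf b).$$

If $|\hat u_i(\mathbf x)-u_i(\mathbf x)|\le\eta$ on the traces of $\mathbf z^-$ and $\mathbf z^+$, then $\mathbf z^-\le\mathbf y\le\mathbf z^+$.

The two traces are determined by the true utilities, the box and the target. They do not depend on a fresh batch of samples. No accuracy is required at $\mathbf y$.

The box $[\mathbf y,\mathbf b]$ contains $\mathbf z^+$, and the box $[\mathbf a,\mathbf y]$ contains $\mathbf z^-$. These boxes need not cover $[\mathbf a,\mathbf b]$, but their widths satisfy

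$$W(\mathbf a,\mathbf y)+W(\mathbf y,\mathbf b)=W(\mathbf a,\mathbf b).\tag{3}$$

We can therefore halve the width at a cost of at most $2\eta$ in utility. Let $R=\lceil\log_2(LB)\rceil$.

---

**Algorithm 2** Max–Min Optimization by Box Bisection

1) From a first batch of $n$ samples, compute
$$\hat\tau=\max\Big\{\min_i\hat u_i(\mathbf p):\ \mathbf p\in\mathcal F,\ \hat g_k(\mathbf p)\le\bar g_k-\eta\ \text{ for all }k\Big\}.$$
Report failure if this set is empty. Otherwise set $\tau\leftarrow\hat\tau-2\eta$, $\mathbf a\leftarrow\mathbf 1$ and $\mathbf b\leftarrow B\mathbf 1$.
2) Form $\hat{\mathbf u}$ from a fresh batch of $n$ samples, and compute $\mathbf y=P_{\hat{\mathbf u}}(\tau-\eta;\mathbf a,\mathbf b)$.
3) If $W(\mathbf y,\mathbf b)\le W(\mathbf a,\mathbf y)$, set $\mathbf a\leftarrow\mathbf y$. Otherwise set $\mathbf b\leftarrow\mathbf y$ and $\tau\leftarrow\tau-2\eta$.
4) Perform Steps 2 and 3 a total of $R$ times, and return $\hat{\mathbf p}=\mathbf a$.

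---

Shrinking a box around a fixed point is a familiar device when exact evaluations are available; see, e.g., [17]. Here the box may discard the optimizer, and its new corner is the solution of a sampled problem.

The analysis needs only pointwise accuracy, so we state it for general estimates.

*Lemma 3:* Let $\mathbf u$ be competitive, $\mathbf g$ nondecreasing and $\mathcal F$ downward closed. Suppose (2) is feasible with bounds $\bar g_k-2\eta$. Run Algorithm 2 with $R+1$ independent random estimates $(\hat{\mathbf u},\hat{\mathbf g})$, where each $\hat{\mathbf u}$ is competitive and each $\hat{\mathbf g}$ is nondecreasing. Suppose that, at every fixed $\mathbf p$, each component of each estimate has error greater than $\eta$ with probability at most $\pi$. Then, with probability at least $1-2(R+1)(LB+K)\pi$, the output is feasible for (2) and

$$\min_iu_i(\hat{\mathbf p})\ge\tau^*(2\eta)-(2R+3)\eta.$$

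Sample averages now give the main result.

*Theorem 2:* Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and suppose (2) is feasible with bounds $\bar g_k-\epsilon$. Run Algorithm 2 with

$$\eta=\frac\epsilon{2R+3},\qquad n=\left\lceil\frac1{2\eta^2}\ln\frac{4(R+1)(LB+K)}\delta\right\rceil.$$

Then the following hold.

(a) For every law of $\xi$, with probability at least $1-\delta$, the output satisfies all constraints of (2) and $\min_iu_i(\hat{\mathbf p})\ge\tau^*(\epsilon)-\epsilon$. In particular, it is $\epsilon$-optimal when $K=0$.

(b) The total number of samples is

$$N=(R+1)n=O\!\left(\frac{\log^3(LB)\,\log\big((LB+K)/\delta\big)}{\epsilon^2}\right).\tag{4}$$

(c) The algorithm can be implemented by evaluating the sample averages, and testing membership in $\mathcal F$, at $O(LB)$ power vectors in total.

### D. Lower Bounds

*Theorem 3:* Let $L\ge2$ and $0<\epsilon\le1/4$. Suppose a rule returns a feasible $\epsilon$-optimal vector with probability at least $1/2$ on every instance with $K=0$.

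(a) Under Assumptions 1 and 2, it needs $N\ge\ln(\max\{L,B\}/4)/(32\epsilon^2)$.

(b) Suppose instead that each user switches two subcarriers on or off, so that $p_i\in\{0,1\}^2$, and that each $U_i\in[0,1]$ is nonincreasing in the other users' powers. Then the rule needs $N\ge(L-3)\ln2/(32\epsilon^2)$.

Both bounds hold even if the users' utilities depend on independent components of $\xi$.

For $K=0$ and fixed confidence, part (a) shows that (4) is optimal up to a factor $O(\log^3(LB))$. Part (b) shows that Theorem 2 depends on each user's choices being totally ordered by the interference they cause.

## IV. Case Studies

### A. Case Study I: Outage Under Arbitrarily Correlated Fading

In this subsection $p_i\in[p_{\min},p_{\max}]$ is a continuous power, with $p_{\min}>0$. Let

$$\mathsf{SINR}_i(\mathbf p)=\frac{H_{ii}p_i}{\sum_{j\ne i}H_{ij}p_j+\sigma_i},\qquad O_i(\mathbf p;\gamma)=\Pr(\mathsf{SINR}_i(\mathbf p)<\gamma).\tag{5}$$

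The gains $H_{ij}\ge0$ and noise powers $\sigma_i>0$ have an arbitrary unknown joint law. Small outage probabilities call for relative accuracy, which we obtain by applying Lemma 3 to $u_i=-\sqrt{O_i}$.

*Corollary 1:* Let $\mathcal F$ be a known downward closed subset of $[p_{\min},p_{\max}]^L$, and let $q,\kappa,\zeta,\delta\in(0,1)$. Suppose some $\mathbf p\in\mathcal F$ has $O_i(\mathbf p;\gamma_i)\le q$ for all $i$. Put $B=2+\lfloor\ln(p_{\max}/p_{\min})/\ln(1+\kappa)\rfloor$. Then

$$O\!\left(\frac{\log^3(LB)\log(LB/\delta)}{\zeta^2q}\right)$$

samples suffice to find, with probability at least $1-\delta$, a vector $\hat{\mathbf p}\in\mathcal F$ such that

$$O_i\big(\hat{\mathbf p};\gamma_i/(1+\kappa)\big)\le(1+\zeta)^2q\quad\text{for all }i.$$

The SINR tolerance $\kappa$ enters the sample size only through logarithms.

### B. Case Study II: Independent Receivers

Return to Assumptions 1 and 2, with $K=0$. The receivers are *independent* if $\xi=(\xi_1,\dots,\xi_L)$ has independent components and $U_i$ depends on $\xi$ only through $\xi_i$. The gains arriving at one receiver may still be dependent.

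For $0<\tau'<\tau<1$, let $\theta\in(\tau',\tau)$ solve $d(\theta\|\tau)=d(\theta\|\tau')$, and call the common value $C(\tau,\tau')$. This is the Chernoff information of the two Bernoulli laws. It is at least $(\tau-\tau')^2/2$.

*Theorem 4:* Let Assumptions 1 and 2 hold, with $K=0$ and independent receivers. Fix $0<\tau'<\tau<1$.

(a) If $\tau^*\ge\tau$, the least SAA maximizer $\hat{\mathbf p}$ satisfies

$$\Pr\Big(\min_iu_i(\hat{\mathbf p})\le\tau'\Big)\le L(B+1)e^{-NC(\tau,\tau')}.$$

(b) Fix $\zeta\in(0,1)$ and let $N\le(1-\zeta)\ln L/C(\tau,\tau')$. For every rule there are instances with $\tau^*\ge\tau$ on which the probability of returning a feasible vector with $\min_iu_i>\tau'$ tends to zero as $L\to\infty$.

Together with Theorem 3(a), this gives sample complexity $\Theta(\epsilon^{-2}\log(LB))$ for large $LB$ and fixed confidence. When $B=L^{o(1)}$, there is a sharp threshold at $\ln L/C(\tau,\tau')$. The proof of (a) leaves out one receiver, an idea used for Markov decision processes in [18].

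### C. Case Study III: An Exact Law Under Directional Monotonicity

Let $\mathcal B$ be a compact box of positive continuous powers. Write $\mathbf p'\succeq_i\mathbf p$ if

$$p'_i/p_i\ge\max\{1,\ \max_jp'_j/p_j\}.$$

A closed set $A\subseteq\mathcal B$ is an *$i$-set* if $\mathbf p\in A$, $\mathbf p'\in\mathcal B$ and $\mathbf p'\succeq_i\mathbf p$ imply $\mathbf p'\in A$. The set $\{\mathsf{SINR}_i\ge\gamma_i\}$ is an $i$-set. So is every superlevel set of a continuous utility with the competitiveness and directional monotonicity of [1].

Suppose $A_i$ is an $i$-set for each $i$. Let $\boldsymbol\ell(A_1,\dots,A_L)$ be the least element of $\bigcap_iA_i$, or $\infty$ if the intersection is empty.

*Theorem 5:* Let $A_1,\dots,A_L$ be independent random closed sets, with $A_i$ an $i$-set, and let $r_i(\mathbf p)=\Pr(\mathbf p\in A_i)$. Then $\boldsymbol\ell(A_1,\dots,A_L)$ is well defined, and its law depends only on the functions $r_1,\dots,r_L$. It equals the law of $\mathbf p_r(\mathbf V)$, where $\mathbf V$ is uniform on $[0,1]^L$ and

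$$\mathbf p_r(\mathbf v)=\boldsymbol\ell\big(\{r_1\ge v_1\},\dots,\{r_L\ge v_L\}\big).$$

*Corollary 2:* In (5), let the vectors $(H_{i1},\dots,H_{iL},\sigma_i)$ be independent across $i$, and let $r_i(\mathbf p)=1-O_i(\mathbf p;\gamma_i)$.

(a) For every closed, downward closed $\mathcal F\subseteq\mathcal B$,

$$\Pr\big(\exists\,\mathbf p\in\mathcal F:\ \mathsf{SINR}_i(\mathbf p)\ge\gamma_i\ \forall i\big)=\operatorname{Vol}\big\{\mathbf v\in[0,1]^L:\ \exists\,\mathbf p\in\mathcal F,\ \mathbf r(\mathbf p)\ge\mathbf v\big\}.$$

(b) Let $1\le k\le N$. Let $\hat{\mathbf p}$ be the least vector of $\mathcal B$ at which each user reaches its SINR threshold in at least $k$ of $N$ samples, or $\infty$ if there is none. Then $\hat{\mathbf p}$ has the law of $\mathbf p_r(\beta_1,\dots,\beta_L)$, where the $\beta_i$ are i.i.d. $\mathrm{Beta}(k,N+1-k)$.

Part (a) equates the probability of serving everyone with full channel knowledge to the volume of the reliability region attainable with fixed powers. Part (b) says that sampling acts exactly like an independent perturbation of each user's reliability target.

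For one link, (b) is the order-statistic law used in [19]. Beta laws for violation probabilities are central to scenario optimization [7], [20]. A Boolean analogue of Theorem 5 is the equivalence of cascade and threshold models in [21].

## V. Conclusion

For bounded competitive utilities, monotonic constraints and finitely many ordered power levels, near-optimal max–min fairness can be learned from polylogarithmically many i.i.d. channel samples. This holds under arbitrary correlation across links, although solving the sampled problem directly can take linearly many samples.

The exact exponent of the logarithm under correlation remains open: for fixed confidence and known constraints it lies between one and four. The constants in Theorem 2 are not optimized, and its explicit sample size improves on uniform convergence only for very large networks.

## Appendix

### A. Proof of Lemma 1

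(a) We show that every iterate satisfies $\mathbf x\le\mathbf p$. This holds at $\mathbf x=\mathbf a$. Suppose it holds when user $i$ is about to be raised, so that $x_i<b_i$ and $v_i(\mathbf x)<\theta$. If $x_i=p_i$, then $p_i<b_i$ and

$$v'_i(\mathbf p)\le v'_i(\mathbf x)\le v_i(\mathbf x)+\eta<\theta+\eta.$$

This contradicts stability. Hence $x_i<p_i$, and the raise preserves $\mathbf x\le\mathbf p$.

(b) The stopping rule makes $\mathbf z$ stable. Part (a) with $\mathbf v'=\mathbf v$ and $\eta=0$ shows that it is least. A vector that is stable for one target is stable for every smaller target, which gives monotonicity.

(c) The vector $\mathbf w$ is stable, so $\mathbf z\le\mathbf w$. If $z_i<b_i$, then $v_i(\mathbf z)\ge\theta$ by stability. If $z_i=b_i$, then $z_i=w_i$, so $v_i(\mathbf z)\ge v_i(\mathbf w)\ge\theta$. ∎

### B. Proof of Proposition 1

Put $m=L-1$, and let $\xi=J$ be uniform on $\{1,\dots,m\}$. Define

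$$U_j(\mathbf p,J)=\frac12\left(\frac{p_j-1}m+\mathbb 1\{J=j\}\right)\quad(j\le m),\qquad U_L(\mathbf p,J)=\mathbb 1\{p_L\ge p_J\},$$

and $\mathcal F=\{\mathbf p:p_L\le m\}$. In words, one random transmitter has a favorable channel, which helps its own link and interferes with user $L$. Assumptions 1 and 2 hold. The vector $m\mathbf 1$ gives $u_j=1/2$ and $u_L=1$, so $\tau^*\ge1/2$.

Call $j\le m$ *seen* if it occurs in the sample. Since $N<m$, some user is unseen, and no target above $1/2$ can be met under $\hat{\mathbf u}$.

Fix $\theta\in(0,1/2]$ and put $h=1+\lceil2\theta m\rceil\in\{2,\dots,L\}$. An unseen user reaches $\theta$ exactly when $p_j\ge h$. A seen user already reaches it at $p_j=h-1$, because $1/N>1/m$. Put the unseen users at level $h$ and everyone else at level $h-1$. This vector lies in $\mathcal F$, has $\hat u_L=1$, and meets $\theta$.

By Lemma 1(c), a least vector meeting $\theta$ exists. It has $p_L\le h-1$ and $p_j\ge h$ for all unseen $j$. User $L$ therefore fails whenever $J$ is unseen, so $u_L\le N/m$.

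Taking $\theta=1/2$ shows that the SAA value is $1/2$. Every maximizer has $p_j=L>p_L$ for all unseen $j$, so the same bound holds. ∎

### C. Proof of Lemma 2

The vector $\mathbf y$ is $(\tau-\eta)$-stable under $\hat{\mathbf u}$. Lemma 1(a), with $\mathbf v=\mathbf u$, $\mathbf v'=\hat{\mathbf u}$ and $\theta=\tau-2\eta$, gives $\mathbf z^-\le\mathbf y$.

If $z_i^+<b_i$, then $\hat u_i(\mathbf z^+)\ge u_i(\mathbf z^+)-\eta\ge\tau-\eta$. So $\mathbf z^+$ is $(\tau-\eta)$-stable under $\hat{\mathbf u}$, and Lemma 1(b) gives $\mathbf y\le\mathbf z^+$. ∎

### D. Proof of Lemma 3

*The first estimate.* Let $\mathbf p^\circ$ attain $\tau^*(2\eta)$, and let $\mathbf z=P_{\mathbf u}(\tau^*+\eta;\mathbf 1,B\mathbf 1)$. Both are deterministic. Call the first estimate *good* if its errors are at most $\eta$

- on the trace of $\mathbf z$;
- for all utilities at $\mathbf p^\circ$;
- for all constraints at $\mathbf z$ and at $\mathbf p^\circ$.

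These are at most $2(LB+K)$ values.

Suppose the first estimate is good. Then $\mathbf p^\circ$ is admissible in Step 1, so $\hat\tau\ge\tau^*(2\eta)-\eta$.

We claim that $\hat\tau<\tau^*+2\eta$. Otherwise some $\mathbf p$ admissible in Step 1 meets $\tau^*+2\eta$ under $\hat{\mathbf u}$. Lemma 1(a) gives $\mathbf z\le\mathbf p$. Hence $\mathbf z\in\mathcal F$ and

$$g_k(\mathbf z)\le\hat g_k(\mathbf z)+\eta\le\hat g_k(\mathbf p)+\eta\le\bar g_k,$$

so $\mathbf z$ is feasible. If $z_i<B$, stability gives $u_i(\mathbf z)\ge\tau^*+\eta$. If $z_i=B$, then $z_i=p_i$ and

$$u_i(\mathbf z)\ge\hat u_i(\mathbf z)-\eta\ge\hat u_i(\mathbf p)-\eta\ge\tau^*+\eta.$$

This contradicts the definition of $\tau^*$. After Step 1 we therefore have

$$\tau^*(2\eta)-3\eta\le\tau<\tau^*.\tag{6}$$

*The invariant.* Consider the following statement about the current state.

> (I) The box $[\mathbf a,\mathbf b]$ contains a vector that is feasible for (2) and meets $\tau$ under $\mathbf u$.

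By (6), an optimizer of (2) witnesses (I) after Step 1.

In each later round, define $\mathbf z^-$ and $\mathbf z^+$ as in Lemma 2 from the current $(\mathbf a,\mathbf b,\tau)$. Call that round's estimate *good* if its error is at most $\eta$ on both traces. The traces are functions of earlier estimates only. Conditionally on those estimates, the new one fails to be good with probability at most $2LB\pi$.

Suppose (I) holds with witness $\mathbf w$, and the new estimate is good. Lemma 1(c) shows that $\mathbf z^+$ meets $\tau$, that $\mathbf z^-$ meets $\tau-2\eta$, and that both lie below $\mathbf w$. The feasible set is downward closed, so both are feasible. By Lemma 2, $\mathbf z^+\in[\mathbf y,\mathbf b]$ and $\mathbf z^-\in[\mathbf a,\mathbf y]$. Hence (I) holds after Step 3, with witness $\mathbf z^+$ in the first branch and $\mathbf z^-$ in the second.

*Termination.* By (3), each round at least halves the width. After $R$ rounds it is at most $L(B-1)2^{-R}<1$. The width is an integer, so $\mathbf a=\mathbf b$.

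All $R+1$ estimates are good with probability at least $1-2(R+1)(LB+K)\pi$. On that event, (I) says that $\hat{\mathbf p}=\mathbf a$ is feasible and meets the final target. The target has fallen by at most $2R\eta$ since Step 1, and (6) completes the proof. ∎

### E. Proof of Theorem 2

Sample averages inherit competitiveness and monotonicity. By (1), Lemma 3 applies with $\pi=2e^{-2n\eta^2}$. The choice of $n$ makes the failure probability at most $\delta$. Since $2\eta\le\epsilon$, we have $\tau^*(2\eta)\ge\tau^*(\epsilon)$. This proves (a), and substitution gives (b).

For (c), perform Step 1 as follows. If $\mathbf 1$ is inadmissible, then so is every vector. Otherwise start at $\mathbf 1$ and repeatedly raise a user with the smallest sampled utility. Stop when that user is at level $B$ or the raise would leave the admissible set.

Let $\mathbf p$ be a maximizer in Step 1. If $\mathbf x\le\mathbf p$ and $\min_i\hat u_i(\mathbf x)<\hat\tau$, competitiveness forces $x_i<p_i$ for the selected user. The raise is then allowed and preserves $\mathbf x\le\mathbf p$. The path is finite, so it visits a vector of value $\hat\tau$, and $\hat\tau$ is the best value on the path.

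This path has at most $LB$ vectors. Each later ascent makes at most $W(\mathbf a,\mathbf b)$ raises, and these widths sum to at most $2LB$. ∎

### F. Proof of Theorem 3

Consider $m\ge2$ independent coins, each tossed $N$ times. All are fair except one, chosen uniformly, whose mean differs from $1/2$ by $2\epsilon$ in a known direction. Comparison with the all-fair law bounds the mutual information between this index and the tosses by

$$N\,d(\tfrac12\pm2\epsilon\,\|\,\tfrac12)\le16N\epsilon^2.$$

By Fano's inequality [22], the index is identified with probability at most $(16N\epsilon^2+\ln2)/\ln m$. Success probability $1/2$ thus requires

$$N\ge\frac{\ln(m/4)}{32\epsilon^2}.\tag{7}$$

We give three reductions, writing $X$ with a subscript for the outcome of a coin.

*The case $m=B$.* Let $U_1=X_{p_1}$, with the special coin biased upward. Let every other utility equal $1$, and let $\mathcal F=\mathcal P$. An $\epsilon$-optimal $p_1$ identifies the special coin.

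*The case $m=L$.* Let $U_i=X_i$ if $p_i=1$, and $U_i=1$ otherwise. The special coin is biased downward, and $\mathcal F$ allows at most one user above level $1$. Then $\tau^*=1/2$, and a feasible $\epsilon$-optimal vector raises exactly the special user. These two cases prove (a).

*The case $m=2^{L-1}$.* For $\mathbf s\in\{1,2\}^{L-1}$, let $\mathbf p^{\mathbf s}$ be the profile of the first $L-1$ users in which user $i$ uses only subcarrier $s_i$. Impose no constraints, and define

$$U_i=\mathbb 1\{p_i\ne(0,0)\}\quad(i<L),\qquad U_L=\max\{X_{\mathbf s}:(p_1,\dots,p_{L-1})\le\mathbf p^{\mathbf s}\},$$

where an empty maximum is $0$. Every utility is nonincreasing in the other users' powers. A profile with positive minimum utility must agree with some $\mathbf p^{\mathbf s}$, and there $U_L=X_{\mathbf s}$. With the special coin biased upward, an $\epsilon$-optimal profile identifies it. Now (7) gives (b).

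In all three cases, different users depend on disjoint sets of coins. ∎

### G. Proof of Corollary 1

Use the levels $p_{\min}(1+\kappa)^{l-1}$, $l=1,\dots,B$, and declare a grid vector feasible if it lies in $\mathcal F$. Rounding the assumed vector down to the grid preserves feasibility and divides each SINR by at most $1+\kappa$. So, for

$$u_i(\mathbf p)=-\sqrt{O_i\big(\mathbf p;\gamma_i/(1+\kappa)\big)},$$

the grid problem has value at least $-\sqrt q$.

Define $\hat u_i$ in the same way from empirical outage frequencies. Both maps are competitive. By (1), Lemma 3 applies with $K=0$ and $\pi=2e^{-n\eta^2}$. Choose

$$\eta=\frac{\zeta\sqrt q}{2R+3},\qquad n=\left\lceil\eta^{-2}\ln\frac{4(R+1)LB}\delta\right\rceil.$$

With probability at least $1-\delta$, the output is feasible and $\min_iu_i(\hat{\mathbf p})\ge-(1+\zeta)\sqrt q$. Squaring gives the outage bound, and the number of samples is $(R+1)n$. ∎

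### H. Proof of Theorem 4

Write $C=C(\tau,\tau')$, and let $\theta$ be the point that defines it.

(a) Let $\hat\tau$ be the SAA value. By Lemma 1(c), the least maximizer exists and equals $P_{\hat{\mathbf u}}(\hat\tau;\mathbf 1,B\mathbf 1)$. Applying Theorem 1 at a true optimizer gives

$$\Pr(\hat\tau<\theta)\le Le^{-NC}.\tag{8}$$

For a user $i$ and a level $l$, let $\mathbf c_{i,l}(t)$ be the output of Algorithm 1 under $\hat{\mathbf u}$, with target $t$, in the box $\{\mathbf p\in\mathcal P:p_i=l\}$. User $i$ is never eligible for a raise. So this whole family is determined by the other receivers' samples. By Lemma 1(b), it is a finite chain.

Let $\mathbf c_{i,l}^\circ$ be the least member of the chain with $u_i\le\tau'$, if there is one. It is independent of receiver $i$'s samples. Conditioning on the other receivers and applying Theorem 1 gives

$$\Pr\big(\mathbf c_{i,l}^\circ\text{ exists and }\hat u_i(\mathbf c_{i,l}^\circ)\ge\theta\big)\le e^{-NC}.\tag{9}$$

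Now suppose $\hat\tau\ge\theta$ and $u_i(\hat{\mathbf p})\le\tau'$, and put $l=\hat p_i$. By Lemma 1(c), $\mathbf c_{i,l}(\hat\tau)$ lies below $\hat{\mathbf p}$ and meets $\hat\tau$. It is therefore a maximizer, and so equals $\hat{\mathbf p}$. It follows that $\mathbf c_{i,l}^\circ$ exists, lies below $\hat{\mathbf p}$, and has the same $i$th entry. Competitiveness gives

$$\hat u_i(\mathbf c_{i,l}^\circ)\ge\hat u_i(\hat{\mathbf p})\ge\theta.$$

Thus one of the $LB$ events in (9) occurs. Adding (8) proves (a).

(b) Samples can be discarded, so take $N=\lfloor(1-\zeta)\ln L/C\rfloor$. Choose a uniform subset $S$ of $m=\lfloor L/2\rfloor$ users. Given $S$, let the $\xi_i$ be independent Bernoulli variables with mean $\tau'$ on $S$ and mean $\tau$ off $S$.

Let $U_i=\xi_i$ if $p_i=1$, and $U_i=1$ otherwise. Let $\mathcal F$ allow at most $m$ users above level $1$. Then $\tau^*\ge\tau$, and a feasible vector with $\min_iu_i>\tau'$ must raise exactly the users in $S$.

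Let $Z_i$ count the ones observed for user $i$, and let $k=\lfloor\theta N\rfloor$. For either mean $\mu\in\{\tau,\tau'\}$, the standard bound on the probability of a type [22] gives

$$\Pr(Z_i=k\mid S)\ge\frac{e^{-Nd(k/N\|\mu)}}{N+1}=L^{-1+\zeta+o(1)}.$$

Let $n_1$ and $n_2$ count the users with $Z_i=k$ inside and outside $S$. Both are binomial with means tending to infinity, so both tend to infinity in probability.

Reveal to the rule, in addition, the membership of every user with $Z_i\ne k$. All ways of choosing the remaining $n_1$ members of $S$ have the same prior probability and the same likelihood. The success probability, averaged over $S$, is therefore at most

$$\mathbb E\left[\binom{n_1+n_2}{n_1}^{-1}\right]\longrightarrow0.$$

For each $L$, some fixed $S$ has success probability no larger than this average. ∎

### I. Proof of Theorem 5

If $\mathbf x=\min(\mathbf p,\mathbf p')$, then for each $j$ either $\mathbf x\succeq_j\mathbf p$ or $\mathbf x\succeq_j\mathbf p'$. So every $j$-set is closed under minima. A nonempty compact set closed under minima has a least element, namely the minimizer of the sum of the entries. Hence $\boldsymbol\ell$ is well defined.

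Fix $i$ and condition on all $A_j$ with $j\ne i$. Put $Q=\mathcal B\cap\bigcap_{j\ne i}A_j$. If $Q$ is empty, then $\boldsymbol\ell=\infty$ whatever $A_i$ is. Otherwise let $T$ be the compact set $\{p_i:\mathbf p\in Q\}$. For $s\in T$, let $\mathbf c(s)$ be the least element of $\{\mathbf p\in Q:p_i=s\}$. Closure under minima shows that $\mathbf c$ is nondecreasing.

We claim that

$$\mathbf c(s')\succeq_i\mathbf c(s)\qquad\text{for }s\le s'\text{ in }T.\tag{10}$$

Put $\lambda=s'/s$ and $\mathbf x=\min(\lambda\mathbf c(s),\mathbf c(s'))$. Then $\mathbf x\in\mathcal B$ and $x_i=s'$. For $j\ne i$ there are two cases.

- If $x_j=c_j(s')$, then $\mathbf x\succeq_j\mathbf c(s')$.
- If $x_j=\lambda c_j(s)$, then $\mathbf x\succeq_j\mathbf c(s)$.

In both cases $\mathbf x\in A_j$. So $\mathbf x\in Q$, and $\mathbf c(s')\le\mathbf x\le\lambda\mathbf c(s)$. This proves (10).

Suppose $\boldsymbol\ell\ne\infty$. Then $\mathbf c(\ell_i)\le\boldsymbol\ell$, with equality in entry $i$, so $\mathbf c(\ell_i)\in A_i\cap Q$. By minimality, $\boldsymbol\ell=\mathbf c(\ell_i)$.

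Set $\ell_i=\infty$ when $\boldsymbol\ell=\infty$. For $s\in T$ we then have

$$\ell_i\le s\iff\mathbf c(s)\in A_i.$$

The forward implication follows from (10), and the reverse from minimality. By independence, the conditional probability of this event is $r_i(\mathbf c(s))$. These probabilities determine the conditional law of $\ell_i$ on $T\cup\{\infty\}$, and hence that of $\boldsymbol\ell$.

Replacing $A_i$ by an independent random $i$-set with the same function $r_i$ therefore leaves the law of $\boldsymbol\ell$ unchanged. Doing this for $i=1,\dots,L$ proves the first assertion.

Finally, $r_i$ is monotone for $\succeq_i$. It is upper semicontinuous by Fatou's lemma, since $A_i$ is closed. So $\{r_i\ge V_i\}$ is a random $i$-set, and it contains $\mathbf p$ with probability $r_i(\mathbf p)$. This proves the second assertion. ∎

### J. Proof of Corollary 2

(a) Take $A_i=\{\mathbf p\in\mathcal B:\mathsf{SINR}_i(\mathbf p)\ge\gamma_i\}$. Since $\mathcal F$ is downward closed, the left side is $\Pr(\boldsymbol\ell\in\mathcal F)$ and the right side is $\Pr(\mathbf p_r(\mathbf V)\in\mathcal F)$. They agree by Theorem 5.

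(b) The vectors lying in at least $k$ of $N$ independent copies of $A_i$ form an $i$-set. This set contains $\mathbf p$ with probability

$$\Pr\big(\mathrm{Bin}(N,r_i(\mathbf p))\ge k\big)=\Pr\big(\beta_i\le r_i(\mathbf p)\big),$$

because $\beta_i$ has the law of the $k$th smallest of $N$ independent uniform variables. The random $i$-set $\{r_i\ge\beta_i\}$ has the same inclusion probabilities. Apply Theorem 5. ∎
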